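# A converse to the covariance structure of data augmentation, and the thinning it requires

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A marginal chain of data augmentation is reversible and has nonnegative autocovariances. We ask when a chain with these two properties, observed at every $k$th step, is itself close to a data augmentation chain. The error is measured in total variation for one stationary transition. For the worst chain on $n$ states, and an error tending to zero sufficiently slowly, the lag required is asymptotic to $\log n/(2\log\log n)$. For every vanishing error of size $n^{-o(1)}$, the lag is determined within a factor $2+o(1)$. An error $n^{-a}$, with $a>0$ fixed, requires a lag of order $\log n$, and exact representation requires a lag between $n-4$ and $2n-4$. The approximations rest on two inequalities for negative parts that do not involve $n$. The main lower bound comes from random regular graphs.

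*Some key words:* Completely positive matrix; Data augmentation; Forward operator; Interleaving Markov property; Random regular graph; Zero–two law.

## 1. INTRODUCTION

Data augmentation (Tanner & Wong, 1987) samples from a distribution $\pi(x)$ by introducing a second variable $y$ and drawing each variable in turn given the other. Two successive values of $x$ are then independent and identically distributed given the value of $y$ between them. Liu, Wong & Kong (1994) formalized this as the interleaving Markov property. They deduced that the chain is reversible, that its autocovariances are nonnegative, decreasing and log-convex, and that Rao–Blackwellization reduces variance. Robert & Roberts (2021) review the later use of the last result.

By the spectral theorem, the three properties of the autocovariances hold for any reversible chain whose one-lag autocovariances are nonnegative. We call such a chain positive. Positivity is known for many samplers (Rudolf & Ullrich, 2013; Dyer, Greenhill & Ullrich, 2014), while some comparison theorems assume an actual representation by data augmentation (Hobert & Marchev, 2008). Related factorizations of Markov semigroups, valid after a warm-up time, are studied by Miclo & Patie (2021). We consider how much of the interleaving property can be recovered from positivity. There are two questions.

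*Exact representation.* In matrix terms, positive chains correspond to doubly nonnegative matrices, and data augmentation chains to completely positive matrices. The two classes coincide only in dimensions up to four (Maxfield & Minc, 1962; Berman & Shaked-Monderer, 2003). Thinning helps. If every $k$th value is retained and $k$ is even, the midpoint serves as $y$. If $k$ is odd there is no midpoint. The best earlier bound known to us then follows from a theorem of Guillot, Khare & Rajaratnam (2013) on fractional matrix powers: for $n$ states, $k\ge 2n-4$ suffices. We show that every odd $k\le n-4$ can fail.

*Approximate representation.* Let $\tau(n,\varepsilon)$ be the lag from which every thinned positive chain on at most $n$ states is within $\varepsilon$ of a data augmentation chain, in the sense of § 2. Our main result is that, if $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log\log n)$, then

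$$\tau(n,\varepsilon)\sim\frac{\log n}{2\log\log n}.$$

If $\varepsilon\to0$ and we assume only that $\log(1/\varepsilon)=o(\log n)$, then $\tau(n,\varepsilon)$ lies asymptotically between one half and one times

$$\frac{\log n}{\log\{\log n/\log(1/\varepsilon)\}}.$$

We have not removed the factor of two in this wider range, or in the exact problem.

The same arguments give the time that a positive chain may need before its laws at consecutive lags become indistinguishable. This is a quantitative counterpart of the zero–two law of Ornstein & Sucheston (1970). Arguments that require small entropy increments, such as those of Benjamini et al. (2015), apply at lags much larger than $\log n$. The worst-case threshold is again $\log n/(2\log\log n)$.

Section 2 gives definitions and elementary facts. The upper bounds are proved in § 3 and the lower bound in § 4. Fractional powers and polynomially small errors are treated in § 5. The final section contains the example for exact representation.

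## 2. PRELIMINARIES

Let $x_0,x_1,\ldots$ be a stationary reversible Markov chain on at most $n$ states, with equilibrium distribution $\pi>0$. Its forward operator $Ff(x)=E\{f(x_1)\mid x_0=x\}$ is self-adjoint on $L^2(\pi)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of this space, and $\|\cdot\|_1$ for the norm of $L^1(\pi)$. The positive and negative parts of $f$ are $f_+$ and $f_-$. The chain is *positive* if $\langle f,Ff\rangle\ge0$ for all $f$, so that the spectrum of $F$ lies in $[0,1]$.

For a matrix $B$, let $Q(B)$ be the signed measure $\pi(x)B(x,x')$. Thus $Q_k=Q(F^k)$ is the law of $(x_0,x_k)$. The norm $\|\cdot\|_{TV}$ is half the sum of the absolute masses. Put $f_x=1_{\{x\}}/\pi(x)$. If $B$ is self-adjoint, then $Bf_x$ is the density of row $x$ of $B$ with respect to $\pi$. Also,

$$\sum_x\pi(x)\|f_x\|^2\le n,\qquad \sum_x\pi(x)\|f_x\|\le n^{1/2}.\tag{1}$$

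A matrix is *completely positive* if it is a sum of matrices $vv^{T}$ with $v\ge0$. Such matrices form a closed cone. Let $\mathcal D(\pi)$ be the compact set of mixtures $\sum_y p_y\,\nu_y\otimes\nu_y$ of product laws that have marginal $\pi$. A chain has the interleaving Markov property exactly when $Q_1\in\mathcal D(\pi)$. For necessity, condition on the intermediate value of the conjugate chain. For sufficiency, run data augmentation on the joint law $p_y\nu_y(x)$.

DEFINITION 1. *The distance from data augmentation at lag $k$ is*

$$\delta_k=\min_{Q\in\mathcal D(\pi)}\|Q_k-Q\|_{TV}.$$

*We let $\tau(n,\varepsilon)$ be the least integer $k_0\ge0$ such that $\delta_k\le\varepsilon$ for all $k\ge k_0$ and all positive chains on at most $n$ states.*

By coupling one step at a time, $M$ transitions of the thinned chain can be made to agree with a stationary data augmentation chain, except with probability at most $M\delta_k$. Long runs therefore call for small $\varepsilon$.

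LEMMA 2·1. *For any reversible chain, $\delta_k=0$ when $k$ is even. For all $k$, we have $\delta_{k+2}\le\delta_k\le\frac12$.*

*Proof.* For even $k$, take $y=x_{k/2}$. Applying one transition independently to each coordinate maps $Q_k$ to $Q_{k+2}$, preserves $\mathcal D(\pi)$ and does not increase total variation. Finally, let $y$ be the unordered pair $\{x_0,x_k\}$ and let $\nu_y$ be uniform on it. This shows that $(Q_0+Q_k)/2\in\mathcal D(\pi)$. □

We shall use the following case of the theorem of Motzkin & Straus (1965). For any probability $\nu$ on the vertices of a triangle-free simple graph,

$$(\nu\otimes\nu)\{(x,x'):x\text{ and }x'\text{ are adjacent}\}\le\tfrac12.\tag{2}$$

*Example 1: No fixed odd lag suffices.* Let $k$ be odd. Take a $d$-regular graph with girth greater than $3k$ whose adjacency matrix $A$ has least eigenvalue at least $-2d^{1/2}$. The nonbipartite graphs of Lubotzky, Phillips & Sarnak (1988) provide examples with $d$ arbitrarily large. The chain

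$$F=(A+2d^{1/2}I)/(d+2d^{1/2})$$

is positive. No three vertices are at mutual distance $k$, since they would give an odd closed walk of length $3k$. By (2), every member of $\mathcal D(\pi)$ gives mass at most $\frac12$ to pairs at distance $k$. Hence

$$\delta_k\ge\{(d-1)/(d+2d^{1/2})\}^k-\tfrac12,$$

which tends to $\frac12$ as $d\to\infty$. □

The next lemma converts a square root with small negative entries into an augmentation.

LEMMA 2·2. *Let $B$ be self-adjoint with $B1=1$. Suppose that $\theta\le1$ and $\|(Bf)_-\|_1\le\theta n^{-1/2}\|f\|$ for all $f\ge0$. Then $Q(B^2)$ is within $12\theta$ of $\mathcal D(\pi)$ in total variation.*

*Proof.* Let $B_y$ be row $y$ of $B$, and let $a_y$ be its negative mass. By (1), $\sum\pi(y)a_y\le\theta$ and $\sum\pi(y)a_y^2\le\theta^2$. The probability $\nu_y=(B_y)_+/(1+a_y)$ satisfies $\|B_y-\nu_y\|_{TV}=a_y$, so

$$\|B_y\otimes B_y-\nu_y\otimes\nu_y\|_{TV}\le2a_y(1+a_y).$$

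Self-adjointness gives $Q(B^2)=\sum\pi(y)B_y\otimes B_y$. Thus $\sum\pi(y)\nu_y\otimes\nu_y$ is within $4\theta$ of $Q(B^2)$, and its marginal $\pi'$ is within $4\theta$ of $\pi$.

A maximal coupling gives a kernel that carries $\pi'$ to $\pi$ and moves with probability at most $4\theta$. Apply it independently to both coordinates. The result lies in $\mathcal D(\pi)$, and the additional error is at most $8\theta$. □

## 3. POSITIVE CHAINS

### 3·1. *Negative parts*

If a chain stays where it is with probability at least $b$, then $F-bI$ preserves nonnegative functions. A positive chain may have arbitrarily small holding probabilities. We show that, after some initial steps, it nevertheless has this property up to a geometrically small error.

For a positive chain, $[g]=\langle g,Fg\rangle^{1/2}$ is a seminorm, and

$$\langle g,Fh\rangle\le[g][h],\qquad [Fg]\le[g]\le\|g\|.$$

It is monotone on nonnegative functions, because $F$ has nonnegative entries. For $g\ge0$ we also have $\|g\|_1=\langle g,F1\rangle\le[g]$.

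LEMMA 3·1. *Let $b>0$ and $u,w\ge0$. If $w$ vanishes outside $\{Fu<bu\}$, then $[w]^2\le b\|w\|^2$.*

*Proof.* This is the Schur test. On the support of $w$ we have $u>0$ and

$$2w(x)w(x')\le w(x)^2\frac{u(x')}{u(x)}+w(x')^2\frac{u(x)}{u(x')}.$$

Sum against the symmetric measure $Q_1$ and use $Fu<bu$. □

LEMMA 3·2. *For a positive chain, any $f\ge0$, any $0<b\le\frac12$ and all integers $i,j\ge0$,*

$$\|\{(F-bI)^iF^jf\}_-\|_1\le4^i(2b)^j\|f\|.\tag{3}$$

*Proof.* Denote the negative part in (3) by $w_{ij}$, and put $N_{ij}=[w_{ij}]$. Then $N_{0j}=0$ and $N_{i0}\le\|f\|$. Let $i,j\ge1$. Since $w_{ij}\le Fw_{i,j-1}$,

$$\|w_{ij}\|^2\le\langle w_{ij},Fw_{i,j-1}\rangle\le N_{ij}N_{i,j-1}.\tag{4}$$

Put $u=(F-bI)^{i-1}F^jf$, so that $u_-=w_{i-1,j}$. Then

$$w_{ij}=(bu-Fu)_+\le(bu_+-Fu_+)_++Fu_-.$$

Write $w_{ij}=w'+w''$, where $w'=\min\{w_{ij},(bu_+-Fu_+)_+\}$ and $0\le w''\le Fu_-$. Lemma 3·1, applied with $u_+$, gives $[w']\le b^{1/2}\|w_{ij}\|$. Also $[w'']\le[Fu_-]\le N_{i-1,j}$. By (4),

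$$N_{ij}\le(bN_{ij}N_{i,j-1})^{1/2}+N_{i-1,j}\le\tfrac12N_{ij}+\tfrac12bN_{i,j-1}+N_{i-1,j}.$$

Hence $N_{ij}\le bN_{i,j-1}+2N_{i-1,j}$. Induction on $i+j$ gives $N_{ij}\le4^i(2b)^j\|f\|$, which implies (3). □

### 3·2. *Upper bounds*

We need one fact about polynomials.

LEMMA 3·3. *For $0<b<1$ and an integer $m\ge1$, there are polynomials $U$ and $V$ with nonnegative coefficients, of degrees $m$ and $2m+1$, such that*

$$(b+z)^{2m+1}=U(z)^2+V(z),\qquad V(1-b)\le2(m+1)(1-b)^m.$$

*Proof.* Put $a=m+\frac12$ and $U(z)=\sum_{i=0}^m\binom ai b^{a-i}z^i$, and define $V$ by the identity. Comparing coefficients gives

$$(b+z)U'-aU=-\kappa z^m,\qquad\kappa=\tfrac12\binom am b^{1/2}.\tag{5}$$

Therefore $(b+z)V'-(2m+1)V=2\kappa z^mU$. In terms of coefficients, with $U_i=0$ for $i$ outside $\{0,\ldots,m\}$,

$$b(l+1)V_{l+1}=(2m+1-l)V_l+2\kappa U_{l-m}.$$

Since $V_0=0$, all coefficients of $V$ are nonnegative.

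By (5), the derivative of $x^{-a}U(x-b)$ is $-\kappa(1-b/x)^mx^{-3/2}$. Integration from $b$ to $1$ gives

$$0\le1-U(1-b)\le\binom am(1-b)^m\le(m+1)(1-b)^m.$$

The bound follows because $V(1-b)=1-U(1-b)^2$. □

THEOREM 3·1. *Consider a positive chain on at most $n$ states. Let $0<b\le\frac12$, let $j,m\ge1$ be integers, and suppose that $\theta=8^{2m+1}(2b)^jn^{1/2}\le1$. Then*

$$\delta_k\le\|Q_k-Q_{k+1}\|_{TV}\le3(mb)^{-1/2}\qquad(k\ge j+m),\tag{6}$$

$$\delta_k\le12\theta+4(m+1)(1-b)^m\qquad(k\ge2j+2m+1).\tag{7}$$

*Proof.* Let $H=(F-bI)/(1-b)$, whose rows sum to one. For $i\le2m+1$, $j'\ge j$ and $f\ge0$, Lemma 3·2 and (1) give

$$\|(H^iF^{j'}f)_-\|_1\le\theta n^{-1/2}\|f\|,\qquad\|Q(H^iF^{j'})\|_{TV}\le\tfrac12+\theta\le\tfrac32.\tag{8}$$

For (6), we use the binomial argument familiar from proofs of the zero–two law (Foguel, 1971). Let $p_i$ be the binomial probabilities with parameters $m$ and $1-b$. Then

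$$F^{j+m}-F^{j+m+1}=(1-b)\sum_{i=0}^{m+1}(p_i-p_{i-1})H^iF^j.$$

Unimodality gives $\sum|p_i-p_{i-1}|=2\max p_i$. The binomial characteristic function has modulus at most $\exp\{-mb\sin^2(t/2)\}$, so Fourier inversion gives $\max p_i\le(mb)^{-1/2}$. With (8), this proves the second inequality of (6) at $k=j+m$. The distance $\|Q_k-Q_{k+1}\|_{TV}$ is nonincreasing in $k$. The first inequality holds because one of $k$ and $k+1$ is even.

For (7), Lemma 2·1 allows us to take $k=2j+2m+1$. Put $c=U(1-b)$ and $B=c^{-1}U(F-bI)F^j$. Then $B$ is a convex combination of the operators $H^iF^j$ with $i\le m$. By (8) and Lemma 2·2, some $Q\in\mathcal D(\pi)$ is within $12\theta$ of $Q(B^2)$. Lemma 3·3 gives

$$F^k=c^2B^2+(1-c^2)B',$$

where $B'$ is a convex combination of the operators $H^iF^{2j}$ with $i\le2m+1$. By (8), $\|Q(B')-Q\|_{TV}\le2$. Thus $\delta_k\le12\theta+2(1-c^2)$, and $1-c^2=V(1-b)$. □

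## 4. A LOWER BOUND FROM RANDOM REGULAR GRAPHS

### 4·1. *Construction*

The girth condition in Example 1 allows the walk to reach only a small power of $n$ vertices. To match (6), it must reach almost $n$ vertices. Triples of nearby points can then have odd perimeter. We shall show that such triples are still rare under any mixture of product laws close to $Q_k$.

Fix $0<\beta<\frac12$. Choose an integer $r$ so large that $N=3r$ satisfies

$$2N^{11/4}/\beta+32N^{5/2}/\beta^3<r^3,\tag{9}$$

and put $\alpha=\beta/(20N^2)$. These constants do not depend on $n$.

Let $\Lambda=\Lambda_n\to\infty$ with $\Lambda\le\log n$. Put $d=2\lceil\Lambda^2\rceil$, and let $k$ be the largest odd integer with $d^k\le n^{1-\beta}$. Then

$$k\sim\frac{(1-\beta)\log n}{2\log\Lambda},\qquad d^k=n^{1-\beta-o(1)}.\tag{10}$$

In particular $k\to\infty$, and $C^k=n^{o(1)}$ for every fixed $C$.

Take $d/2$ independent uniform permutations of $n$ points. Let $A$ be the sum of their permutation matrices and the transposes of these matrices. There is an absolute constant $C_0\ge1$ such that, with probability tending to one, all eigenvalues of $A$ except the largest have modulus at most $C_0d^{1/2}$. This is the bound of Friedman, Kahn & Szemerédi (1989), extended to growing degrees by Dumitriu et al. (2013). On this event, for large $n$,

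$$F=\eta I+(1-\eta)A/d,\qquad\eta=C_0d^{-1/2},\tag{11}$$

is an irreducible positive chain with uniform equilibrium distribution.

Each step either holds or applies a random one of the $d$ permutations and inverses. Let $\ell$ be the length of the word formed in $k$ steps, after adjacent inverse letters have been cancelled. It has the same parity as the number of steps that do not hold. Since $k$ is odd,

$$E\{(-1)^\ell\}=-(1-2\eta)^k.\tag{12}$$

Let $\Gamma$ be the simple graph underlying $A$, with graph distance $\rho$. Call a vertex $z$ *good* if no edge joins vertices $u,v$ with

$$\rho(z,u)=\rho(z,v)\le(\tfrac12+\tfrac14\beta)k.$$

Call a pair of vertices *admissible* if both are good and their distance lies in $[(1-\alpha)k,k]$.

LEMMA 4·1. *With probability tending to one, the permutations have the following properties.*

(a) *Every subgraph of $\Gamma$ with $v$ vertices and $e\le N^2k$ edges satisfies $e-v\le(1-\beta)e/k+1$.*

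(b) *Given the permutations, with probability at least $1-n^{-\alpha/10}$ the pair $(x_0,x_k)$ is admissible and $\rho(x_0,x_k)=\ell$.*

*Proof.* Condition on at most $n/4$ entries of the permutations. Any $e\le n/4$ specified edges that are not supplied by these entries are all present with probability at most $(2d/n)^e$. Indeed, each edge can arise in $d$ ways, and each further entry takes a specified value with conditional probability at most $2/n$.

For (a), the expected number of subgraphs with $v$ vertices and $e>v$ edges is at most

$$(3n/v)^v(3v/2)^e(2d/n)^e\le(9d)^e(v/n)^{e-v}.$$

If $e\le N^2k$ and the inequality in (a) fails, this is at most $n^{-1+o(1)}$. There are only $O(k^2)$ choices of $(v,e)$.

For (b), we first average over both the permutations and the walk. Three events must be excluded.

First, suppose that $z$ is not good. Then $\Gamma$ contains a cycle joined to $z$ by a possibly empty path, with $e\le(1+\beta/2)k+1$ edges in all. For each $e$ there are at most $e\,n^{e-1}$ possible configurations. The probability is therefore at most $\sum_e e(2d)^e/n\le n^{-\beta/2+o(1)}$. This applies to $x_0$ and $x_k$, since both are uniform given the permutations.

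Secondly, each step fails to lengthen the reduced word with conditional probability at most $\eta+1/d\le2\eta$. If $\ell<(1-\alpha)k$, more than $\alpha k/2$ steps fail. This has probability at most $2^k(2\eta)^{\alpha k/2}\le n^{-\alpha/8}$ for large $n$.

Thirdly, fix the reduced word and follow it from $x_0$. Until a vertex is repeated, each step reveals a new entry of a permutation. The path is therefore self-avoiding except with probability $O(k^2/n)$. Condition on such a path. If $\rho(x_0,x_k)<\ell$, two of its vertices are joined by a path of at most $k$ edges that uses none of its edges. This has conditional probability at most

$$(k+1)^2\sum_{e\le k}n^{e-1}(2d/n)^e\le n^{-\beta+o(1)}.$$

The total is at most $n^{-\alpha/9}$ for large $n$. Markov's inequality gives (b). □

### 4·2. *Triples with odd perimeter*

The perimeter of a triple of vertices is the sum of its three distances. The next proof contracts disjoint balls in a sparse graph, in the manner of the theory of shallow minors (Nešetřil & Ossona de Mendez, 2012).

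LEMMA 4·2. *Suppose that $n$ is large and that property* (a) *of Lemma 4·1 holds. If all pairs among $z_1,\ldots,z_N$ are admissible, then fewer than $r^3$ unordered triples of these points have odd perimeter.*

*Proof.* Put $h=\lceil(\frac12-\alpha)k\rceil-1$. The balls of radius $h$ about the $z_i$ are disjoint. Choose a shortest path for each pair of points. Its *middle part* is the subpath of vertices at distance greater than $h$ from both ends. For large $n$, this part is nonempty and has at most $2\alpha k+1$ vertices.

Every vertex of the path is within $k/2$ of one end. It is therefore at distance at least $(\frac12-\alpha)k>h$ from every $z_i$ other than the two ends. Thus the middle parts avoid all the balls.

Call the connected components of the union of the middle parts *hubs*. Together they have at most $\beta k/8$ vertices for large $n$. Assign each pair of points to the hub containing its middle part, and call both points *incident* with that hub.

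A hub incident with $z_i$ lies within distance $(\frac12+\frac14\beta)k$ of $z_i$. As $z_i$ is good, $\rho(z_i,\cdot)$ changes parity along every edge of the hub. Hence, if $\{z_i,z_j\}$ is assigned to a hub, every vertex $o$ of that hub satisfies

$$\rho(z_i,z_j)\equiv\rho(z_i,o)+\rho(z_j,o)\pmod 2.$$

A triple whose three pairs are assigned to the same hub therefore has even perimeter.

Now consider the bipartite incidence graph of points and hubs, and any subgraph of it with $s$ nodes and $t$ incidences. For each incidence, keep the first $h+1$ edges of one chosen path leading from the point to the hub. For each point, take a spanning tree of the portions kept inside its ball. For each hub, take a spanning tree. These $s$ disjoint trees, with the $t$ edges that join balls to hubs, form a subgraph of $\Gamma$ for which

$$e-v=t-s,\qquad e\le(t/2+1)k\le N^2k.$$

Property (a) gives

$$(1+\beta)t/2\le s+2.\tag{13}$$

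We apply (13) twice. Every hub has at least two incident points, so the whole incidence graph has $s\le N+t/2$. Its number of incidences is therefore at most $4N/\beta$. Two hubs with $q$ common incident points give a subgraph with $s=q+2$ and $t=2q$, so $q\le4/\beta$.

Call a hub large if it has more than $N^{3/4}$ incident points. At most $2N^{7/4}/\beta$ pairs are assigned to hubs that are not large. There are at most $4N^{1/4}/\beta$ large hubs, so at most $32N^{1/2}/\beta^3$ points are incident with two large hubs. A triple that contains none of these pairs or points has all three pairs assigned to one hub. The result follows from (9). □

### 4·3. *The threshold*

THEOREM 4·1. *Let $\varepsilon=\varepsilon_n\to0$ with $\log(1/\varepsilon)=o(\log n)$. Put*

$$\Lambda=\frac{\log n}{\log(1/\varepsilon)},\qquad L=\frac{\log n}{\log\Lambda}.$$

*Then*

$$\{\tfrac12-o(1)\}L\le\tau(n,\varepsilon)\le\{1+o(1)\}L.$$

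*If also $\log(1/\varepsilon)=o(\log\log n)$, then*

$$\tau(n,\varepsilon)\sim\frac{\log n}{2\log\log n}.$$

*Proof.* For the lower bound, fix permutations for which the eigenvalue bound and both parts of Lemma 4·1 hold. Take $n$ so large that $n^{-\alpha/10}\le\varepsilon$. Suppose that the chain (11) has $\delta_k\le\varepsilon$. Then there are variables $z_1,\ldots,z_N$, independent and identically distributed given some $y$, such that the law of $(z_1,z_2)$ is within $\varepsilon$ of $Q_k$. Each pair is inadmissible with probability at most $2\varepsilon$.

Let $p$ be the probability that $(z_1,z_2,z_3)$ has odd perimeter. Divide the $N$ variables into three groups of size $r$. Apply Jensen's inequality once for each group, conditionally on $y$, and then once for $y$. This shows that, with probability at least $p^{r^3}$, all $r^3$ triples with one member in each group have odd perimeter. By Lemma 4·2, some pair is then inadmissible. Hence

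$$p^{r^3}\le N^2\varepsilon.\tag{14}$$

Write $\sigma(z,z')=(-1)^{\rho(z,z')}$. The expectation of $\sigma(z_1,z_3)\sigma(z_2,z_3)$ given $(y,z_3)$ is a square. This product equals $\sigma(z_1,z_2)$ unless the perimeter is odd. Thus $E\{\sigma(z_1,z_2)\}\ge-2p$. On the other hand, (12) and Lemma 4·1(b) give

$$E\{\sigma(z_1,z_2)\}\le-(1-2\eta)^k+4\varepsilon.$$

With (14), we obtain

$$(1-2\eta)^k\le4\varepsilon+2(N^2\varepsilon)^{1/r^3}.$$

But $k\eta=O(L/\Lambda)=o\{\log(1/\varepsilon)\}$, so the left side is $\varepsilon^{o(1)}$. This is a contradiction for large $n$. Therefore $\tau(n,\varepsilon)>k$, and the lower bound follows from (10) because $\beta$ is arbitrarily small.

For the upper bounds, fix $0<\gamma<1$ and apply Theorem 3·1 with

$$b=\Lambda^{\gamma-1},\qquad j=\Big\lceil\frac{(1+\gamma)L}{2(1-\gamma)}\Big\rceil,\qquad m=\lceil\gamma j\rceil.\tag{15}$$

Since $j=o(\log n)$, for large $n$ we have

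$$\theta\le n^{-\gamma/2+o(1)},\qquad mb\ge\frac{\log n}{\Lambda}\,\Lambda^{\gamma/2}\ge(\log n)^{\gamma/2}.\tag{16}$$

Thus $\theta=o(\varepsilon)$, and $mb$ is of larger order than both $\log(1/\varepsilon)$ and $\log(m+1)$. By (7), $\tau(n,\varepsilon)\le2j+2m+1$ for large $n$.

If $\log(1/\varepsilon)=o(\log\log n)$, then $L\sim\log n/\log\log n$, and eventually $3(\log n)^{-\gamma/4}\le\varepsilon$. By (6), $\tau(n,\varepsilon)\le j+m$. Letting $\gamma\to0$ proves both upper bounds. □

COROLLARY 4·1. *Let $k_n\sim c\log n/\log\log n$, where $c>0$. The supremum of $\|Q_{k_n}-Q_{k_n+1}\|_{TV}$ over positive chains on at most $n$ states tends to zero if $c>\frac12$, and to one if $c<\frac12$.*

*Proof.* Take $\Lambda=\log n$. The first assertion follows from (6), (15) and (16) with $\gamma$ small.

For the second, use the chain (11) with $(1-\beta)/2>c$, so that eventually $k_n<k$. Now $k\eta\to0$, so $\rho(x_0,x_k)=\ell=k$ with probability tending to one. Since $\rho(x_0,x_{k-1})<k$ always, $\|Q_{k-1}-Q_k\|_{TV}\to1$. The distance between consecutive laws is at least as large at smaller lags. □

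## 5. FRACTIONAL POWERS

For odd $k$, the natural substitute for a midpoint is a draw from $F^{k/2}$, but this matrix can have negative entries. Johnson, Lins & Walch (2011) conjectured the following. If an $n\times n$ matrix $A$ is positive semidefinite with nonnegative entries, then $A^s$ has nonnegative entries for every real $s\ge n-2$. Guillot et al. (2013) proved this using work of Micchelli & Willoughby (1979).

Apply their theorem to the symmetric matrix $\pi(x)^{1/2}F(x,x')\pi(x')^{-1/2}$. It shows that $F^{k/2}$ is a reversible transition matrix when $k\ge2n-4$. By Lemma 2·1,

$$\tau(n,0)\le2n-4\qquad(n\ge2).\tag{17}$$

The next result is an approximate form of that theorem in which the dimension does not appear.

THEOREM 5·1. *For a positive chain, any $f\ge0$, any integer $m\ge0$ and any $0<\omega<1$,*

$$\|(F^{m+\omega}f)_-\|\le2^{-m}\|f\|.$$

*Consequently, a positive chain on at most $n$ states has $\delta_k\le17(n2^{-k})^{1/2}$ for all $k$.*

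*Proof.* For $s>0$, put $v_j=F^j(F+sI)^{-1}f$ and $w_j=(v_j)_-$. Since $v_{j+1}+sv_j=F^jf\ge0$, the functions $w_j$ and $w_{j+1}$ have disjoint supports. Also $w_{j+1}\le Fw_j$. Therefore

$$\|w_{j+1}\|^2\le\langle w_{j+1},Fw_j\rangle=\langle w_{j+1},(F-\tfrac12I)w_j\rangle\le\tfrac12\|w_{j+1}\|\,\|w_j\|.$$

As $\|v_1\|\le\|f\|/(1+s)$, we obtain $\|w_{m+1}\|\le2^{-m}\|f\|/(1+s)$.

A change of variable shows that, for $x\ge0$,

$$x^\omega=c_\omega\int_0^\infty\frac{x}{x+s}\,s^{\omega-1}\,ds,\qquad c_\omega^{-1}=\int_0^\infty\frac{s^{\omega-1}}{1+s}\,ds.$$

Hence $F^{m+\omega}f=c_\omega\int v_{m+1}s^{\omega-1}ds$, and its negative part is at most $c_\omega\int w_{m+1}s^{\omega-1}ds$. Taking norms proves the first assertion.

For odd $k$, apply Lemma 2·2 with $B=F^{k/2}$ and $\theta=n^{1/2}2^{-(k-1)/2}$. If $\theta>1$, or if $k$ is even, the second assertion is immediate. □

COROLLARY 5·1. *For each fixed $a>0$ there is $c_a>0$ such that, for large $n$,*

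$$c_a\log n\le\tau(n,n^{-a})\le(1+2a)\log_2n+10.$$

*Proof.* The upper bound follows from Theorem 5·1. Suppose that $\tau(n,n^{-a})=o(\log n)$ along a subsequence. Choose $\Lambda\to\infty$, with $\Lambda=o(\log n)$, so slowly that $\tau(n,n^{-a})=o(\log n/\log\Lambda)$ along that subsequence. Eventually $\varepsilon=n^{-1/\Lambda}$ exceeds $n^{-a}$, so $\tau(n,\varepsilon)\le\tau(n,n^{-a})$. This contradicts Theorem 4·1. □

## 6. AN EXAMPLE

We finish by constructing, for every odd $k=2l+1$, an irreducible positive chain on $k+4$ states with $\delta_k>0$. The construction starts from the classical obstruction on a pentagon and attaches two paths, which delay its effect for $k$ steps.

The states are $a_0,\ldots,a_{l+2}$ and $b_0,\ldots,b_{l+1}$. The height $h(u)$ of a state $u$ is its subscript. Join consecutive $a_i$, and join consecutive $b_i$. Add the edges $\{b_{l+1},a_{l+2}\}$ and $\{a_l,b_l\}$. Then

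$$a_l,\quad a_{l+1},\quad a_{l+2},\quad b_{l+1},\quad b_l$$

form a pentagon. Every state except $a_{l+2}$ has exactly one higher neighbour.

Let $C$ be the adjacency matrix of the pentagon and $J$ the identity matrix on it, both extended by zero. With $e_u$ denoting a coordinate vector, put

$$A_0=C+\tfrac{17}{10}J+\tfrac1{10}\sum(e_u+e_v)(e_u+e_v)^T,$$

where the sum is over the edges $\{u,v\}$ outside the pentagon. The least eigenvalue of $C$ is $-(1+\sqrt5)/2>-17/10$. Thus $A_0$ is positive semidefinite, and its entries are nonnegative.

The pentagon block of $A_0$ has trace less than $10$. Its off-diagonal entries lie on the edges and sum to $10$. More than half of its mass is therefore on adjacent pairs, so by (2) this block is not completely positive.

For $M>1$, define

$$A(u,v)=M^{h(u)+h(v)}A_0(u,v).$$

This matrix is also positive semidefinite. Consider the five states $a_0,a_1,a_2,b_1,b_0$. From such a state $u$, the unique path of $l$ ascending steps ends at a pentagon vertex $u^*$, and each pentagon vertex occurs once. Let $c_u>0$ be the product of the entries of $A_0$ along this path, and put

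$$s_u=c_uM^{g(u)},\qquad g(u)=h(u)+2\sum_{i=1}^l\{h(u)+i\}.$$

For $u,v$ among the five states, expand $A^k(u,v)$ as a sum over walks of length $2l+1$. The vertex $i$ steps from $u$ has height at most $h(u)+i$, and similarly from $v$. Each walk therefore carries a power of $M$ with exponent at most $g(u)+g(v)$. Equality requires the walk to ascend for $l$ steps from each end. Hence

$$\frac{A^k(u,v)}{s_us_v}\longrightarrow A_0(u^*,v^*)\qquad(M\to\infty).$$

Complete positivity is preserved by taking principal submatrices, by positive diagonal scaling and by limits. It follows that $A^k$ is not completely positive when $M$ is large.

Fix such an $M$. Let $\lambda$ be the largest eigenvalue of $A$, with positive unit eigenvector $\psi$. Then

$$F(u,v)=\frac{A(u,v)\psi(v)}{\lambda\psi(u)},\qquad\pi(u)=\psi(u)^2$$

define an irreducible positive chain. Its law at lag $k$ is $Q_k(u,v)=\lambda^{-k}\psi(u)A^k(u,v)\psi(v)$, which is not completely positive. Thus $\delta_k>0$. Taking the largest odd $k\le n-4$, and using (17), gives

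$$n-4\le\tau(n,0)\le2n-4\qquad(n\ge5).$$

## REFERENCES

BENJAMINI, I., DUMINIL-COPIN, H., KOZMA, G. & YADIN, A. (2015). Disorder, entropy and harmonic functions. *Ann. Prob.* **43**, 2332–73.

BERMAN, A. & SHAKED-MONDERER, N. (2003). *Completely Positive Matrices*. Singapore: World Scientific.

DUMITRIU, I., JOHNSON, T., PAL, S. & PAQUETTE, E. (2013). Functional limit theorems for random regular graphs. *Prob. Theory Rel. Fields* **156**, 921–75.

DYER, M., GREENHILL, C. & ULLRICH, M. (2014). Structure and eigenvalues of heat-bath Markov chains. *Lin. Alg. Applic.* **454**, 57–71.

FOGUEL, S. R. (1971). On the "zero-two" law. *Israel J. Math.* **10**, 275–80.

FRIEDMAN, J., KAHN, J. & SZEMERÉDI, E. (1989). On the second eigenvalue in random regular graphs. In *Proc. 21st ACM Symp. Theory of Computing*, pp. 587–98.

GUILLOT, D., KHARE, A. & RAJARATNAM, B. (2013). The critical exponent conjecture for powers of doubly nonnegative matrices. *Lin. Alg. Applic.* **439**, 2422–7.

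HOBERT, J. P. & MARCHEV, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* **36**, 532–54.

JOHNSON, C. R., LINS, B. & WALCH, O. (2011). The critical exponent for continuous conventional powers of doubly nonnegative matrices. *Lin. Alg. Applic.* **435**, 2175–82.

LIU, J. S., WONG, W. H. & KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

LUBOTZKY, A., PHILLIPS, R. & SARNAK, P. (1988). Ramanujan graphs. *Combinatorica* **8**, 261–77.

MAXFIELD, J. E. & MINC, H. (1962). On the matrix equation $X'X=A$. *Proc. Edinburgh Math. Soc.* **13**, 125–9.

MICCHELLI, C. A. & WILLOUGHBY, R. A. (1979). On functions which preserve the class of Stieltjes matrices. *Lin. Alg. Applic.* **23**, 141–56.

MICLO, L. & PATIE, P. (2021). On interweaving relations. *J. Funct. Anal.* **280**, 108816.

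MOTZKIN, T. S. & STRAUS, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Can. J. Math.* **17**, 533–40.

NEŠETŘIL, J. & OSSONA DE MENDEZ, P. (2012). *Sparsity: Graphs, Structures, and Algorithms*. Heidelberg: Springer.

ORNSTEIN, D. & SUCHESTON, L. (1970). An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.* **41**, 1631–9.

ROBERT, C. P. & ROBERTS, G. O. (2021). Rao-Blackwellization in the MCMC era. arXiv:2101.01011.

RUDOLF, D. & ULLRICH, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Prob.* **18**, no. 49.

TANNER, M. A. & WONG, W. H. (1987). The calculation of posterior distributions by data augmentation (with discussion). *J. Am. Statist. Assoc.* **82**, 528–50.
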